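\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Tf}{T_{\mathrm{fw}}}
\newcommand{\Trec}{T_{\mathrm{rec}}}

\begin{document}

\title{\textsc{The cost of discrete observation in sequential tests for two L\'evy-driven sensors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how often two L\'evy-driven sensors must be read for a sequential test of four hypotheses to be as fast as under continuous observation. The sensors are independent, both have a Brownian part, one is strictly less informative than the other, and the error probabilities are at most $e^{-L}$. Suppose that the weaker sensor has jumps larger than $r$ at a rate $\sim cr^{-\beta}$ as $r\to0$, where $0<\beta<2$. We prove that a drift test can come within $o(1)$ of the continuous-time optimum if and only if its budget of adaptively timed readings is of larger order than $L^{(4-\beta)/(2-\beta)}\log L$, and we find the leading constant of the delay. If the path is recorded and can be read in any order, the logarithm disappears but the power remains. Under a moment condition, the same thresholds govern bounded delay in the test of Roberts and SenGupta on the L\'evy measure. Finally, for any prescribed budget, we construct a noise for which the relative delay of every drift test vanishes arbitrarily slowly.
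\end{abstract}

\textsc{Key words:} L\'evy process, sequential test, adaptive sampling, lower bound.

\textsc{JEL classification codes:} C12, C44, C58.

\section{Introduction}

A \emph{sequential test} observes a process until the evidence suffices for a decision, and it is judged by its expected duration at given error probabilities (see \cite{Wald}). When the error probabilities tend to zero, a test is called optimal of \emph{order} $1$, $2$ or $3$ if its expected duration exceeds the best possible one by a vanishing fraction, by $O(1)$, or by $o(1)$, respectively. Recent results of order $2$ for several independent streams in discrete time can be found in \cite{LS}.

In the paper \cite{CH}, two sensors each observe a Brownian motion with or without a drift, and the four resulting hypotheses are tested by running one sequential probability ratio test (SPRT) per sensor. In \cite{RS}, Roberts and SenGupta add jumps to this model. They find that the generator of the log-likelihood ratio does not involve the L\'evy measure \cite[Theorem 2.2]{RS}, and they conclude that the rule is optimal of order $3$ whatever the jumps are \cite[Theorem 2.3]{RS}. They also introduce a test of a L\'evy measure $\nu$ against $(1+ax)\nu$, which they apply to daily oil prices. The jumps cost nothing in the drift test because they can be removed exactly from a continuously observed path. This is impossible with discrete data. We ask how far these conclusions extend to a tester who has a limited number of readings, but may place them in the best possible way.

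Two lines of work are close to this question. In the first, observation times are scarce or costly, and the process is a Brownian motion. Optimal strategies are characterized in \cite{BK} for change detection and in \cite{DE} for testing. In the testing problem the current value is sufficient, so nothing is lost between readings. The second line concerns jump processes on a fine grid. In \cite{AJ} it is shown that jumps leave the Fisher information for the volatility unchanged in the limit, although not uniformly in the jump law. In \cite{Mai,GLM}, the truncation method of \cite{Man} is used to obtain drift estimators that are efficient to first order. Optimality of order $2$ or $3$ depends on the next term of the information, and a lower bound has to cover every adaptive design. We are not aware of an earlier bound of this kind.

Our results concern independent sensors with Brownian parts, one of which is strictly less informative than the other. Let $e^{-L}$ be the error level. Without jumps, $L^{1+\epsilon}$ readings are enough for order $3$ in the drift test. With jumps at the weaker sensor, order $3$ is attainable exactly when the budget for the mean number of readings is of larger order than the following threshold.
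\begin{center}
\begin{tabular}{lll}
L\'evy measure & Readings & Threshold\\ \hline
finite, nonzero, with bounded density & in time order & $L^2$\\
tail $\sim cr^{-\beta}$ at zero, $0<\beta<2$ & in time order & $L^{(4-\beta)/(2-\beta)}\log L$\\
tail $\sim cr^{-\beta}$ at zero, $0<\beta<2$ & in any order & $L^{(4-\beta)/(2-\beta)}$
\end{tabular}
\end{center}
For readings in time order we obtain the leading constant of the delay, and equally spaced readings attain it. If the log-likelihood ratio has finite variance, the last two thresholds also decide order $2$ in the test of \cite{RS} on the L\'evy measure. Last, no budget gives order $2$ in the drift test for all L\'evy measures.

The rest of the paper is arranged as follows. Section \ref{sec:model} sets up the problem. In Section \ref{sec:info}, we compute the information lost between two readings. Readings in time order are treated in Section \ref{sec:fw}, and readings in any order in Section \ref{sec:rec}. The thresholds for power tails are derived in Section \ref{sec:app}, and Section \ref{sec:con} concludes.

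\section{Tests with Finitely Many Readings}
\label{sec:model}

Consider two independent L\'evy processes, each with two possible laws. We describe one of them, $z$, using the truncation function $x\mathbf 1_{|x|\le1}$. Its triplets under $P_0$ and $P_1$ are
$$(b,\sigma^2,\nu)\qquad\text{and}\qquad\Big(b+\sigma^2\vartheta+a\int_{(0,1]}x^2\nu(dx),\ \sigma^2,\ (1+ax)\nu\Big),$$
where $\sigma>0$. Each sensor carries one of two tests.
\begin{itemize}
\item \emph{Drift test:} $a=0$, $\vartheta\ne0$, and $\nu$ is any L\'evy measure.
\item \emph{Jump test:} $a>0$, $\vartheta\neq a$, $\nu\ne0$ is carried by $(0,\infty)$, and $\int_1^\infty x\log^2x\,\nu(dx)<\infty$.
\end{itemize}
The jump test of \cite{RS} has $\vartheta<0$. We write
$$f(x)=\log(1+ax^+),\qquad \chi(x)=f(x)-\vartheta x,\qquad \kappa=a-\vartheta\ne0 .$$
Both functions are Lipschitz, and $\chi(x)/x\to\kappa$ as $x\to0$ in the support of $\nu$.

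By \cite[Theorems 33.1 and 33.2]{Sato}, the two laws are equivalent on $\mathcal F_s=\sigma(z_{s'}:s'\le s)$. Under $P_i$, the process $u_s=\log (dP_1/dP_0)|_{\mathcal F_s}$ has the form
\begin{equation}\label{llr}
u_s=\vartheta\sigma W_s+\int_0^s\!\!\int f(x)\,\tilde J(ds',dx)+(2i-1)I_i\,s .
\end{equation}
Here $\sigma W$ is the Brownian part of $z$ under $P_i$, $\tilde J$ is its compensated jump measure, and $I_i\in(0,\infty)$ is the Kullback--Leibler divergence of $P_i$ from $P_{1-i}$ per unit time. The variance of $u_s$ is finite. In the drift test, $I_i=\vartheta^2\sigma^2/2$.

Let $P_{ij}$ be the joint law when the first sensor is in state $i$ and the second in state $j$. Throughout the paper we fix a world $ij$, write $P$ and $E$ for $P_{ij}$ and its expectation, and assume that
\begin{equation}\label{weak}
I:=I_i^{(1)}<I_j^{(2)} .
\end{equation}
A condition of this type is also needed in \cite[Theorem 2.3]{RS}: for two independent copies $\tau_1,\tau_2$ of the duration of a Brownian SPRT, $E(\tau_1\vee\tau_2)-E\tau_1=\frac12E|\tau_1-\tau_2|$ diverges as the errors vanish. Symbols without a sensor index refer to the first sensor. Its L\'evy measure under $P$ is $\mu=(1+iax)\nu$, and $v=(2i-1)u$ is the log-likelihood ratio in favor of its true state.

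\begin{definition}
A \emph{rule} reads both processes at times $s_1,s_2,\dots$, each a measurable function of the earlier readings and of an independent randomization. After an almost surely finite number $K$ of readings it stops and names a world $\delta$. Its \emph{duration} is $\tau=\max_{n\le K}s_n$. The rule is \emph{forward} if $s_1<s_2<\cdots$. It has \emph{level} $\alpha$ if its error probability is at most $\alpha$ in each of the four worlds.

We denote by $\Trec(\alpha,N)$ the infimum of $E\tau$ over rules of level $\alpha$ with $EK\le N$, and by $\Tf(\alpha,N)$ the same infimum over forward rules.
\end{definition}

A general rule may thus go back and inspect a recording of the path, and $\Trec\le\Tf$. For $\alpha<1/2$ put
$$L=\log\frac1\alpha,\qquad t=t_\alpha=\frac{1-2\alpha}{I}\log\frac{1-\alpha}{\alpha}=\frac LI+o(1).$$
This is Wald's lower bound for the expected duration, and it is valid even under continuous observation. The symbol $\varrho$ stands for a remainder that, as $\alpha\to0$, is
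$$o(1)\ \text{ if the first sensor carries a drift test},\qquad O(1)\ \text{ if it carries a jump test}.$$
The continuous-time optimum is $t+\varrho$ (see Remark \ref{rem:cont}), so we measure delay from $t$.

We will use Wald's bound in the following form.

\begin{lemma}\label{wald}
Suppose that the second path and the randomization are disclosed at the outset, and that data from the first path are then disclosed in adaptively chosen steps. Let $d_n$ be the divergence of the conditional law of the $n$th datum under $P_{ij}$ from its conditional law under $P_{1-i,j}$, given the earlier record, with $d_n=0$ after stopping. If the procedure stops and has level $\alpha$, then $E\sum_nd_n\ge It$.
\end{lemma}

\begin{proof}
The initial data have the same law in both worlds. By the chain rule, the record of the first $m$ steps has divergence $E\sum_{n\le m}d_n$. Apply the data processing inequality to the event that $ij$ has been declared by step $m$, and let $m\to\infty$. The limiting probabilities are at least $1-\alpha$ and at most $\alpha$, so their binary divergence is at least $It$.
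\end{proof}

We also need the following result of Lorden \cite{Lor}.

\begin{theorem}\label{lorden}
If a random walk has steps distributed as $Y$, with $EY>0$, then its expected overshoot at the first passage above any positive level is at most $E[(Y^+)^2]/EY$.
\end{theorem}

\section{Information Lost Between Readings}
\label{sec:info}

In this section we study a single interval $(0,h]$, and all limits are taken as $h\to0$. For a $\sigma$-field $\G\subset\mathcal F_h$, the log-likelihood ratio of the data in $\G$ is $v^\G=-\log E[e^{-v_h}\mid\G]$. Define
$$\ell_\G=E[v_h\mid\G]-v^\G\ge0,\qquad \Lambda(\G)=E\ell_\G=Ih-Ev^\G,\qquad \Lambda(h)=\Lambda(\sigma(z_h)).$$
Then $\ell_\G$ is the divergence between the two conditional laws of the path given $\G$, and $\Lambda(\G)$ is the information lost by seeing only $\G$.

Let $\psi(x)=e^{-x}-1+x$ be the linear-exponential loss (see \cite{Zel}). It satisfies
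\begin{equation}\label{psi}
\tfrac12x^2e^{-|x|}\le\psi(x)\le\tfrac12x^2e^{x^-}.
\end{equation}

\begin{lemma}\label{basic}
For every $\G$-measurable $g$ we have $E[\psi(v_h-g)\mid\G]\ge\ell_\G$, with equality for $g=v^\G$. In particular, $\Lambda(\G)$ does not increase when $\G$ is enlarged. The function $h\mapsto\Lambda(h)$ is superadditive and nondecreasing, and $\Lambda(h)=o(h)$.
\end{lemma}

\begin{proof}
Direct substitution gives $E[\psi(v_h-g)\mid\G]=\ell_\G+\psi(v^\G-g)$. By independence of increments, $\Lambda(h+h')\ge\Lambda(\sigma(z_h,z_{h+h'}))=\Lambda(h)+\Lambda(h')$. The dyadic grid of mesh $2^{-k}$ in $[0,1]$ has divergence $I-2^k\Lambda(2^{-k})$. These grids generate $\mathcal F_1$, and divergence is continuous along increasing $\sigma$-fields. Hence $2^k\Lambda(2^{-k})\to0$, and monotonicity gives $\Lambda(h)=o(h)$.
\end{proof}

Our lower bounds disclose all jumps except those with sizes in one set. Let $A\subset[-1,1]$ be a Borel set bounded away from zero. Let $\G_A$ be generated by $z_h$ and by the jumps in $(0,h]$ whose sizes are not in $A$. Let $y$ be $\sigma W_h$ plus the sum of the jumps in $(0,h]$ with sizes in $A$, and let $\varphi$ be the density of $\sigma W_h$.

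\begin{lemma}\label{hidden}
Put $p_A=h\mu(A)$, $\bar\chi=\sup_A|\chi|$ and $\omega(y)=(e^{p_A}-1)e^{y^2/(2\sigma^2h)}$. Then $y$ is $\G_A$-measurable, and
$$\ell_{\G_A}\ge\frac{h\,e^{-2\bar\chi}}{2(1+\omega(y))^2}\int_A\chi(x)^2\,\frac{\varphi(y-x)}{\varphi(y)}\,\mu(dx).$$
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_n$ be the jumps with sizes in $A$. By the L\'evy--It\^o decomposition, $\G_A$ is generated by $y$ and the other jumps, and the latter are independent of $(W_h,n,x_1,\dots,x_n)$. By \eqref{llr}, $v_h$ is $\pm\sum_l\chi(x_l)$ plus a $\G_A$-measurable variable, where the sign is that of $2i-1$.

By Bayes' formula, the conditional law of the hidden jumps is proportional to a measure that gives weight $1$ to $\{n=0\}$, weight
$$w(dx)=h\,\frac{\varphi(y-x)}{\varphi(y)}\,\mathbf 1_A(x)\mu(dx)$$
to $\{n=1,\ x_1\in dx\}$, and total weight at most $\omega=\omega(y)$ to $\{n\ge1\}$. Lemma \ref{basic} yields
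$$\ell_{\G_A}\ge\frac1{1+\omega}\min_{g\in\R}\Big[\psi(-g)+\int\psi(\pm\chi-g)\,dw\Big].$$
The minimum is attained in $[-\bar\chi,\bar\chi]$. There, by \eqref{psi}, the bracket is at least $\frac12e^{-2\bar\chi}$ times
$$g^2+\int(\pm\chi-g)^2dw\ \ge\ \int\chi^2dw-\frac{(\int\chi\,dw)^2}{1+w(A)}\ \ge\ \frac{\int\chi^2dw}{1+w(A)} .$$
The last step is the Cauchy--Schwarz inequality, and $w(A)\le\omega$.
\end{proof}

To obtain sharp results we impose one of two conditions on the first sensor.
\begin{enumerate}
\item[(RV)] The tail $\bar\nu(r)=\nu(|x|>r)$ is regularly varying at zero with index $-\beta$, where $0<\beta<2$.
\item[(CP)] The test is a drift test, and $\nu$ has mass $\lambda\in(0,\infty)$ and a bounded density.
\end{enumerate}

Assume (RV), and put $U(r)=\int_{|x|\le r}x^2\nu(dx)$. By Karamata's theorem \cite{BGT}, $U(r)\sim\frac{\beta}{2-\beta}r^2\bar\nu(r)$. Replacing $\nu$ by $(1+ax)\nu$ changes neither $\bar\nu$ nor $U$ to first order. We call a jump \emph{large} if its absolute size exceeds $\sqrt h$, and we now let $x_1,\dots,x_n$ be the large jumps in $(0,h]$. Their number is Poisson with mean
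\begin{equation}\label{p}
p=h\mu(|x|>\sqrt h)\asymp U(\sqrt h)=h^{1-\beta/2+o(1)} .
\end{equation}
Removing them from $z$ leaves $\xi_s=\sigma W_s+S_s+b_hs$, where $S$ is the compensated sum of the other jumps and $b_h$ is a constant. By \eqref{llr},
\begin{equation}\label{dec}
u_h=\vartheta\xi_h+\sum_{l\le n}f(x_l)+\zeta,\qquad \zeta=\int_0^h\!\!\int_{|x|\le\sqrt h}\chi(x)\,\tilde J(ds,dx)+c_h ,
\end{equation}
with another constant $c_h$. The pair $(\xi,\zeta)$ is independent of the large jumps.

Up to terms $O(h)$, the constants $hb_h$ and $c_h$ are linear combinations of $h\int_{\sqrt h<|x|\le1}x\,d\mu$ and $h\int_{|x|>\sqrt h}f\,d\mu$. Both are $O(\sqrt{hp})$ by the Cauchy--Schwarz inequality. Also, $\log Ee^{\theta S_h/\sqrt h}\le Cpe^{|\theta|}$ for all real $\theta$, and a similar bound holds for the integral in $\zeta$. Write $\xi^*$ and $S^*$ for the suprema of $|\xi|$ and $|S|$ on $[0,h]$. Doob's inequality gives, for each fixed $\theta>0$,
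\begin{equation}\label{mom}
E\zeta^2=O(hp),\qquad Ee^{\theta(\xi^*+|\zeta|)/\sqrt h}=O(1),\qquad P(S^*>2\sqrt h)=O(p^2).
\end{equation}
For the last bound we used the exponents $\pm\log(1/p)$. With $R=\sqrt h\log(1/h)$, it follows that $P(\xi^*+|\zeta|>R)=O(h^k)$ for every $k$.

The next lemma bounds the loss in terms of the jumps that a detector $F$ misses.

\begin{lemma}\label{flag}
Assume \emph{(RV)}. For each $h$, let $\sigma(z_h)\subset\G\subset\mathcal F_h$, and let $F\in\G$ contain $\{|z_h|>R\}$. Suppose that $R^2P(F,\ n=0)=O(hp)$. Then, for each fixed $\epsilon>0$,
$$\Lambda(\G)\le\frac{1+\epsilon}2\,E\big[\chi(x_1)^2;\ F^c,\ n=1\big]+O(hp).$$
\end{lemma}

\begin{proof}
Estimate $u_h$ by $g=f(z_h)$ on $F$ and by $g=\vartheta z_h$ on $F^c$. Put $X=\sum_lx_l$ and $Q=\sum_lf(x_l)-f(X)$. Since $z_h=\xi_h+X$, \eqref{dec} gives $u_h-g=Q+\zeta+V$, where
$$V=\chi(X)\ \text{ on }F^c,\qquad |V|\le C|\xi_h|\ \text{ on }F .$$
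On $F^c$ we have $|X|\le R+|\xi_h|$. Thus $|V|\le C(R+|\xi_h|)$ everywhere.

We first bound $Q$, which vanishes in the drift test and on $\{n\le1\}$. For $x,x'\ge0$, with $s=f(x)$ and $s'=f(x')$,
$$f(x)+f(x')-f(x+x')=s+s'-\log(e^s+e^{s'}-1).$$
The right side vanishes when $ss'=0$, and its mixed derivative $e^{s+s'}/(e^s+e^{s'}-1)^2$ lies in $[0,1]$. So it lies in $[0,ss']$, and induction gives $0\le Q\le\sum_{l<l'}f(x_l)f(x_{l'})$. Let $m_k=h\int_{x>\sqrt h}f^k(1+ax)\,d\nu$. Then $m_2=O(h)$ and $m_1^2=O(hp)$. The Poisson moment formula shows that, under $P_1$,
$$E_1Q^2\le\tfrac12m_2^2+m_2m_1^2+\tfrac14m_1^4=O(h^2).$$

Let $\Gamma=1$ if $i=1$, and $\Gamma=e^Q$ if $i=0$. We have $e^Q\le\prod_l(1+ax_l)$. This product is the likelihood ratio of the large jumps, multiplied by $\exp(ah\int_{x>\sqrt h}x\,d\nu)=1+o(1)$. Therefore, for either $i$,
\begin{equation}\label{Q}
E\Gamma=O(1),\qquad E[Q^2\Gamma]=O(h^2),\qquad E[\Gamma;\ n\ge2]=O(p^2).
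\end{equation}

By Lemma \ref{basic} and \eqref{psi},
$$2\Lambda(\G)\le E\big[(Q+\zeta+V)^2e^{|\zeta|+|V|}\,\Gamma\big].$$
The integrand is at most $C(1+Q^2)\Gamma e^{C(|\xi_h|+|\zeta|)}$. By independence, \eqref{mom} and \eqref{Q}, the complement of $\Omega_0=\{|\xi_h|+|\zeta|\le R\}$ contributes $O(h^2)$. On $\Omega_0$ we have $|\zeta|+|V|\le CR\to0$. Hence $\Omega_0\cap\{n\ge2\}$ contributes $O(h^2+R^2p^2)$. By \eqref{p}, both contributions are $O(hp)$.

On $\{n\le1\}$ we have $Q=0$ and $\Gamma=1$. Also, $V=0$ on $F^c\cap\{n=0\}$, so
$$E[V^2;\ \Omega_0,\ n\le1]\le E[\chi(x_1)^2;\ F^c,\ n=1]+Cp\,E\xi_h^2+CR^2P(F,\ n=0).$$
The last two terms are $O(hp)$. We conclude with $(\zeta+V)^2\le(1+\epsilon/2)V^2+(1+2/\epsilon)\zeta^2$ and $E\zeta^2=O(hp)$.
\end{proof}

We can now identify the loss. The critical jump size is
$$r_h=\sigma\sqrt{(2-\beta)h\log(1/h)} .$$
The same level appears in \cite{FM} as an optimal truncation level for estimating the variance. That a rare signal below such a level is effectively invisible is the principle behind the sparse normal means bounds of \cite{DJHS}. The second part of the theorem is an analogue of the mean squared error asymptotics in \cite{WV}.

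\begin{theorem}\label{loss}
Under \emph{(RV)}, $\Lambda(h)\sim\frac12\kappa^2hU(r_h)$. Under \emph{(CP)}, $\Lambda(h)\sim\lambda Ih^2$.
\end{theorem}

\begin{proof}
Assume (RV), write $r=r_h$, and fix $\epsilon\in(0,1/2)$. Note that $e^{-r^2/(2\sigma^2h)}=h^{1-\beta/2}$ and that $p\asymp U(\sqrt h)=o(U(r))$.

For the lower bound, apply Lemma \ref{hidden} with $A=\{\sqrt h<|x|\le(1-2\epsilon)r\}$. Since $p_A\le p$, \eqref{p} shows that $\omega(y)\to0$ uniformly on $|y|\le(1-\epsilon)r$. The density of $y$ is at least $e^{-p}\varphi$. Integrating over this range of $y$,
\begin{align*}
\Lambda(h)\ge E\ell_{\G_A}&\ge(1-o(1))\frac h2\int_A\chi(x)^2P\big(|x+\sigma W_h|\le(1-\epsilon)r\big)\,\mu(dx)\\
&=\big((1-2\epsilon)^{2-\beta}+o(1)\big)\tfrac12\kappa^2hU(r).
\end{align*}

For the upper bound, take $F=\{|z_h|>(1+2\epsilon)r\}$. By \eqref{mom},
$$P(F,\ n=0)\le P(\sigma|W_h|>(1+\epsilon)r)+O(p^2)\le2h^{(1+\epsilon)^2(1-\beta/2)}+O(p^2),$$
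so Lemma \ref{flag} applies with $\G=\sigma(z_h)$. On $F^c\cap\{n=1\}$ there are two cases. If $|\xi_h|\le\epsilon r$, then $|x_1|\le(1+3\epsilon)r$. Otherwise $|x_1|\le(3+1/\epsilon)|\xi_h|$. Consequently,
$$E[\chi(x_1)^2;\ F^c,\ n=1]\le(1+o(1))\kappa^2hU((1+3\epsilon)r)+O(hp).$$
Letting $\epsilon\to0$ proves the first claim.

Now assume (CP), and let $n$ count all jumps in $(0,h]$. We have $v_h=\pm\vartheta\sigma W_h+Ih$, and $z_h$ differs by a constant from $y=\sigma W_h+\sum_lx_l$. In Lemma \ref{basic}, take $g=\pm\vartheta y+Ih$ if $|y|\le R$, and $g=0$ otherwise. On $\{n=0\}$ there is a loss only if $\sigma|W_h|>R$, which contributes $o(h^2)$. The event $\{n\ge1,|y|>R\}$ contributes at most $P(n\ge1)E\psi(v_h)\le\lambda h\cdot Ih$. Given $W_h$, the event $\{n\ge1,|y|\le R\}$ has probability $O(hR)$, because the jump density is bounded. On this event $|v_h-g|\le C(R+|W_h|)$, so it contributes $O(hR^3)=o(h^2)$. Hence $\Lambda(h)\le(1+o(1))\lambda Ih^2$.

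For the reverse inequality, keep only $\{n=1\}$, which has probability $\sim\lambda h$. Put $Z=W_h/\sqrt h$. Translation is continuous in $L^1$, so the law of $(Z,x_1+\sigma\sqrt hZ)$ tends in total variation to that of the independent pair $(Z,x_1)$. For fixed $H>0$, the function $H\wedge(\psi(\sqrt hx)/h)$ tends to $H\wedge(x^2/2)$ uniformly on $\R$. It follows that
$$\liminf_{h\to0}\frac{\Lambda(h)}{\lambda h^2}\ge\inf_{c\in\R}E\Big[H\wedge\frac{(\vartheta\sigma Z-c)^2}2\Big].$$
The normal density is symmetric and unimodal, so the infimum is attained at $c=0$. It tends to $I$ as $H\to\infty$.
\end{proof}

\section{Hypothesis Tests with Forward Readings}
\label{sec:fw}

We first analyze the rule of \cite{CH,RS} when it is run on sampled data. By a \emph{cell scheme} we mean a procedure that reads $z_h$ and then a bounded number of further values in $(0,h]$. Let $\G_h$ be the $\sigma$-field of its data. By Lemma \ref{basic}, $\Lambda(\G_h)\le\Lambda(h)=o(h)$.

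\begin{lemma}\label{upper}
Suppose that, for each small $h$, a cell scheme uses at most $C_0$ readings on average under $P$. If $\alpha\to0$ and $h\to0$, there are rules of level $\alpha$ with $EK\le(C_0+o(1))t/h$ and
$$E\tau\le t+(1+o(1))\frac{t\Lambda(\G_h)}{Ih}+O(1).$$
In the drift test, $O(1)$ can be replaced by $o(1)+O\big((th^{k-1})^{1/(2k)}\big)$ for any fixed integer $k\ge1$. If the scheme reads only $z_h$, the rules are forward.
\end{lemma}

\begin{proof}
By \eqref{weak} and Lemma \ref{basic}, there is a fixed mesh $h_2$ at which the sampled second stream has divergence $I'>I$ per unit time. Choose $\epsilon_0>0$ with $(1+\epsilon_0)/I'<(1-2\epsilon_0)/I$.

The second sensor runs the SPRT on this grid with thresholds $\pm(1+\epsilon_0)L$. The first applies the cell scheme to the increments of its path on consecutive cells of length $h$. On these independent data it runs the SPRT with thresholds $\pm B$, where
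$$B=-\log(\alpha-\alpha^{1+\epsilon_0})=It+o(1).$$
Let $\tau_1,\tau_2$ be the two durations, and report both decisions at $\tau=\tau_1\vee\tau_2$. An SPRT with thresholds $\pm x$ has error probabilities at most $e^{-x}$, so the rule has level $\alpha$. If only endpoints are read, merging the two grids gives a forward rule.

The steps of the first SPRT are distributed as $Y=v^{\G_h}$, with $EY=Ih-\Lambda(\G_h)$. The function $x\mapsto((-\log x)^+)^{2k}$ is convex, so Jensen's inequality gives $E[(Y^+)^{2k}]\le Ev_h^{2k}$. Let $M$ be the first passage index of the walk above $B$, and let $\Theta$ be the overshoot. By Wald's identity,
$$E\tau_1\le hEM=\frac{B+E\Theta}{I-\Lambda(\G_h)/h}.$$
Since $Ev_h^2=O(h)$, Theorem \ref{lorden} gives $E\Theta=O(1)$, and so $EM\sim t/h$. In the drift test $Ev_h^{2k}=O(h^k)$, and then
$$(E\Theta)^{2k}\le E\sum_{l\le M}(Y_l^+)^{2k}=EM\cdot E[(Y^+)^{2k}]=O(th^{k-1}).$$

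Next, with $s=(1-2\epsilon_0)L/I$,
$$E\tau-E\tau_1\le E(\tau_2-s)^++sP(\tau_1\le s).$$
The steps $Y'$ of the second SPRT have mean $I'h_2$ and satisfy $Ee^{-Y'}=1$. By the choice of $\epsilon_0$, Chernoff's bound for the lower tail gives $P(\tau_2>mh_2)\le e^{-cm}$ whenever $mh_2\ge s-h_2$ and $L$ is large. Thus $E(\tau_2-s)^+\to0$.

The event that the first SPRT declares $i$ by time $s$ belongs to $\mathcal F_s$, and has probability at most $\alpha$ under $P_{1-i}$. A change of measure gives
$$P(\tau_1\le s)\le\alpha+e^{(1-\epsilon_0)L}\alpha+P\big(v_s>(1-\epsilon_0)L\big).$$
The variable $v_s$ has mean $(1-2\epsilon_0)L$ and variance $O(L)$, so the last probability is $O(1/L)$. In the drift test $v_s$ is Gaussian, and the probability is $O(e^{-cL})$. Therefore $E\tau-E\tau_1\le\varrho$.

Finally, Wald's identity gives $EK\le C_0EM+E\tau_2/h_2=(C_0+o(1))t/h$.
\end{proof}

\begin{remark}\label{rem:cont}
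Lemma \ref{upper} requires neither \emph{(RV)} nor \emph{(CP)}. Letting $h\to0$ fast enough shows that the optimum without a budget is $t+\varrho$. The lemma also shows that $\Tf(\alpha,N)\sim t$ whenever $N/L\to\infty$. If $\nu=0$, then $\Lambda\equiv0$, and a large $k$ gives $\Tf(\alpha,L^{1+\epsilon})=t+o(1)$ for each $\epsilon>0$.
\end{remark}

The following theorem shows that no forward design improves on a uniform grid in the leading term.

\begin{theorem}\label{forward}
Assume \eqref{weak}, and let $\alpha\to0$ with $h=t/N\to0$. Put
$$\mathcal D=\frac{\kappa^2}{2I}\,t\,U\Big(\sigma\sqrt{(2-\beta)h\log(1/h)}\Big)\ \text{ under \emph{(RV)}},\qquad \mathcal D=\frac{\lambda t^2}{N}\ \text{ under \emph{(CP)}}.$$
Then, in either case,
$$(1-o(1))\,\mathcal D\ \le\ \Tf(\alpha,N)-t\ \le\ (1+o(1))\,\mathcal D+\varrho .$$
\end{theorem}

\begin{proof}
By Theorem \ref{loss}, $\mathcal D\sim N\Lambda(h)/I$. Moreover, $\Lambda$ is regularly varying at zero with index $\gamma=2-\beta/2$ or $\gamma=2$. In both cases $\gamma>1$.

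Take a forward rule of level $\alpha$ with $EK\le N$ and $E\tau<\infty$, and let $\Delta_n=s_n-s_{n-1}$, where $s_0=0$. By the strong Markov property, the $n$th reading has conditional divergence $I\Delta_n-\Lambda(\Delta_n)$. Lemma \ref{wald} gives
\begin{equation}\label{ledger}
I(E\tau-t)\ge E\sum_{n\le K}\Lambda(\Delta_n)\ge0 .
\end{equation}
We claim that, for each $\epsilon>0$ and all small $h$,
\begin{equation}\label{tangent}
\Lambda(xh)\ge\Lambda(h)\,(\gamma x-\gamma+1-\epsilon)\qquad\text{for all }x\ge0 .
\end{equation}
Choose $x_0$ with $x_0^{\gamma-1}\ge3\gamma$. The monotone functions $\Lambda(xh)/\Lambda(h)$ converge to $x^\gamma$, and hence uniformly on $[0,x_0]$. Since $x^\gamma\ge\gamma x-\gamma+1$, this proves \eqref{tangent} on that interval. For $x\ge x_0$, superadditivity gives
$$\Lambda(xh)\ge\lfloor x/x_0\rfloor\Lambda(x_0h)\ge\frac{x}{2x_0}\cdot\frac23x_0^\gamma\Lambda(h)\ge\gamma x\Lambda(h).$$
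Now insert \eqref{tangent} into \eqref{ledger} and use $E\tau\ge t=Nh$. We obtain
$$I(E\tau-t)\ge\Lambda(h)\big(\gamma N-(\gamma-1+\epsilon)N\big)=(1-\epsilon)N\Lambda(h),$$
which is the lower bound.

For the upper bound, apply Lemma \ref{upper} with endpoint readings, mesh $(1+\epsilon)h$ and $k=3$. Then $EK\le N$ eventually, and the main term of the delay is $((1+\epsilon)^{\gamma-1}+o(1))\mathcal D$. In the drift test, the remainder $(th^2)^{1/6}=h^{1/6}(th)^{1/6}$ is $o(1+\mathcal D)$, because $th=O(\mathcal D)$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

Since $\Tf$ is nonincreasing in $N$, it follows under (CP) that $\Tf(\alpha,N)-t\to0$ if and only if $N/L^2\to\infty$.

\section{Hypothesis Tests on a Recorded Path}
\label{sec:rec}

A rule that can return to earlier times may concentrate its readings around suspicious increments, so \eqref{ledger} no longer applies. However, a jump of the size of a Brownian increment does not make its cell look suspicious. This leads to a lower bound that needs neither (RV) nor (CP).

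\begin{theorem}\label{universal}
There are constants $c,\eta_0>0$, depending only on the model, such that for all $\alpha<1/2$, $N\ge1$ and $0<\eta\le\min\{\eta_0,t/(2N)\}$,
$$\Trec(\alpha,N)\ \ge\ t-\eta+c\,t\,\eta\,\nu\big(\sqrt\eta<|x|\le2\sqrt\eta\big).$$
\end{theorem}

\begin{proof}
Divide time into cells $((k-1)\eta,k\eta]$ and put $A=\{\sqrt\eta<|x|\le2\sqrt\eta\}$. The \emph{summary} of a cell consists of its total increment and its jumps with sizes outside $A$. It is a copy of $\G_A$ from Lemma \ref{hidden}, with $h=\eta$. Let $y_k$ and $\ell_k$ be the corresponding copies of $y$ and $\ell_{\G_A}$.

Call cell $k$ \emph{quiet} if $|y_k|\le2\sigma\sqrt\eta$. As $\eta\to0$, we have $p_A=\eta\mu(A)\le\int_Ax^2d\mu\to0$. So for small $\eta$ a cell is quiet with probability at least $0.95e^{-p_A}\ge3/4$. On a quiet cell $\omega(y_k)\le1$, and for $\mu$-almost every $x\in A$,
$$\frac{\varphi(y_k-x)}{\varphi(y_k)}\ge e^{-2(\sigma+1)^2/\sigma^2},\qquad \chi(x)^2\ge\frac{\kappa^2\eta}2 .$$
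By Lemma \ref{hidden}, there is a constant $c_1>0$ such that $\ell_k\ge c_1\eta p_A$ on every quiet cell.

Take any rule of level $\alpha$ with $EK\le N$ and $E\tau<\infty$. We answer its requests with additional data. When it asks for a time in cell $k$, we disclose, in order, those summaries of cells $1,\dots,k$ that it has not yet received. We then \emph{open} cell $k$, if it is not yet open, by disclosing all increments inside it. These data determine the requested value. In the end $M=\lceil\tau/\eta\rceil$ cells have been summarized, and at most $K$ have been opened.

The cells are independent under both laws, and each request is a function of data already disclosed. A new summary therefore has conditional divergence $I\eta-\Lambda(\G_A)$, and opening cell $k$ has conditional divergence $\ell_k$. The event $\{M\ge k\}$ is determined by the first $k-1$ cells, the second path and the randomization. Hence $E\sum_{k\le M}\ell_k=\Lambda(\G_A)EM$, and Lemma \ref{wald} becomes
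\begin{equation}\label{unopened}
It\le I\eta\,EM-E\sum_{k\le M,\ k\text{ not opened}}\ell_k .
\end{equation}
In particular $EM\ge t/\eta$. By the same independence, the expected number of quiet cells among the first $M$ is at least $\frac34EM$. The expected number of those that stay closed is then at least $\frac34EM-N\ge t/(4\eta)$. Now \eqref{unopened} gives
$$E\tau+\eta\ge\eta\,EM\ge t+\frac{c_1}{4I}\,t\,p_A .$$
Since $\mu\ge\nu$, the theorem follows.
\end{proof}

Under (RV), bisection attains the order of this bound. The removal of a logarithm by repeated weak screening is familiar from adaptive sparse detection \cite{HCN}.

\begin{theorem}\label{recorded}
Assume \eqref{weak} and \emph{(RV)}. There are constants $c,C>0$, depending only on the model, such that if $\alpha\to0$ with $h=t/N\to0$, then eventually
$$c\,t\,U(\sqrt h)\ \le\ \Trec(\alpha,N)-t\ \le\ C\,t\,U(\sqrt h)+\varrho .$$
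\end{theorem}

\begin{proof}
For the lower bound, take $\eta=h/2$ in Theorem \ref{universal}. We have
$$\eta\,\nu(\sqrt\eta<|x|\le2\sqrt\eta)\sim(1-2^{-\beta})\eta\,\bar\nu(\sqrt\eta)\asymp U(\sqrt h),$$
and $\eta=o(U(\sqrt h))$.

For the upper bound we define a cell scheme. Let $k_0=\lceil\log_2(1/h)\rceil$, and start from $D_0=(0,h]$. If the absolute increment of $z$ over $D_k$ is at most $6\sqrt h$, or if $k=k_0$, stop. Otherwise read the midpoint of $D_k$, and let $D_{k+1}$ be the half with the larger absolute increment, taking the left half in a tie. Let $F$ be the event that either $|z_h|>R$, or the scheme reaches $D_{k_0}$ and finds an absolute increment above $6\sqrt h$ there.

We use the notation of \eqref{p}--\eqref{mom}. For small $h$ we have $h|b_h|\le\sqrt h$. On $\{n=0,\ S^*\le2\sqrt h\}$, an absolute increment of $z$ above $6\sqrt h$ then forces an absolute increment of $\sigma W$ above $\sqrt h$. The probability that the latter occurs on some dyadic interval of generation $k$ is at most
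$$\pi_k=2^{k+1}\exp(-2^{k-1}/\sigma^2).$$
The mean number of readings is thus at most $1+\sum_{k\ge0}\pi_k+O(k_0p)$, which is bounded by a constant $C_0$. In the same way,
$$P(F,\ n=0)\le\pi_{k_0}+P(S^*>2\sqrt h)+P(|\xi_h|>R)=O(p^2),$$
so Lemma \ref{flag} applies.

Suppose that $n=1$ and $|x_1|>6\sqrt h+4\xi^*$. Every interval containing the jump has absolute increment above $6\sqrt h+2\xi^*$, and every other interval has absolute increment at most $2\xi^*$. The scheme therefore follows the jump down to $D_{k_0}$, and $F$ occurs. Consequently,
$$E[\chi(x_1)^2;\ F^c,\ n=1]\le Cp\,E(6\sqrt h+4\xi^*)^2=O(hp),$$
and $\Lambda(\G_h)=O(hU(\sqrt h))$.

Apply Lemma \ref{upper} to this scheme with mesh $2C_0h$ and $k=3$. The budget is eventually respected, $U(\sqrt{2C_0h})\asymp U(\sqrt h)$, and $(th^2)^{1/6}=o(1+tU(\sqrt h))$. This proves the upper bound.
\end{proof}

By Remark \ref{rem:cont}, optimality of order $1$ holds for every L\'evy measure as soon as $N/L\to\infty$. The next theorem shows that no rate can be added to this statement, however large the budget.

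\begin{theorem}\label{example}
Consider a drift test satisfying \eqref{weak}, with $\sigma$ and $\vartheta$ fixed. Let $N:(0,1/2)\to[1,\infty)$ be nonincreasing, and let $\varepsilon(\alpha)\to0$ as $\alpha\to0$. There is a symmetric L\'evy measure $\nu$ on $[-1,1]$ for the first sensor such that
$$\Trec(\alpha,N(\alpha))\ge(1+\varepsilon(\alpha))\,t_\alpha\qquad\text{for all sufficiently small }\alpha .$$
\end{theorem}

\begin{proof}
In the drift test, $t_\alpha$ does not depend on $\nu$. Choose $\alpha_k\downarrow0$ such that $\varepsilon(\alpha)\le3^{-k}$ and $t_\alpha\ge1$ for $\alpha\le\alpha_k$. For $k\ge1$, put $\eta_k=\min\{4^{-k},1/(2N(\alpha_{k+1}))\}$. Let $\nu$ be the sum over $k$ of point masses of weight $2^{-k}/\eta_k$ at each of $\pm2\sqrt{\eta_k}$. Then $\int x^2d\nu=8$, so $\nu$ is a L\'evy measure on $[-1,1]$.

For large $k$ and $\alpha_{k+1}<\alpha\le\alpha_k$, Theorem \ref{universal} applies with $\eta=\eta_k$. It gives
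$$\Trec(\alpha,N(\alpha))\ge t_\alpha\,(1-4^{-k}+c\,2^{-k})\ge t_\alpha\,(1+3^{-k}),$$
as required.
\end{proof}

For example, $\varepsilon=L^{-1/2}$ gives a noise for which no rule within the budget is optimal of order $2$. With continuous observation, order $3$ is attained for the same noise.

\section{Application to Power-law Jumps}
\label{sec:app}

In this section, we convert the bounds into numbers of readings for the small-jump behavior that is common in financial models.

\begin{theorem}\label{thresholds}
Assume \eqref{weak}, and suppose that $\bar\nu(r)\sim c_\nu r^{-\beta}$ as $r\to0$, with $c_\nu>0$ and $0<\beta<2$. Let $(T,N_*)$ be either of the pairs
$$\big(\Tf,\ L^{(4-\beta)/(2-\beta)}\log L\big),\qquad\big(\Trec,\ L^{(4-\beta)/(2-\beta)}\big).$$
For any budget $N=N(\alpha)$, the following hold as $\alpha\to0$.
\begin{enumerate}
\item[(i)] In the drift test, $T(\alpha,N)=t+o(1)$ if and only if $N/N_*\to\infty$.
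\item[(ii)] In the drift test and in the jump test, $T(\alpha,N)=t+O(1)$ if and only if $\liminf N/N_*>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $U(r)\sim\frac{c_\nu\beta}{2-\beta}r^{2-\beta}$. Take $N=xN_*$ with $x>0$ fixed. Then $h=t/N\to0$ and $\log(1/h)\sim\frac2{2-\beta}\log L$. By Theorems \ref{forward} and \ref{recorded}, there are $c,C>0$, independent of $x$, such that for small $\alpha$,
$$c\,x^{\beta/2-1}\le T(\alpha,xN_*)-t\le C\,x^{\beta/2-1}+\varrho .$$
Both claims follow, because $T$ is nonincreasing in $N$.
\end{proof}

In the drift test $\kappa^2/(2I)=\sigma^{-2}$, and the leading term in Theorem \ref{forward} satisfies
$$\frac{\mathcal D}{t}\sim\frac{c_\nu\,\beta}{\sigma^\beta(2-\beta)^{\beta/2}}\Big(h\log\frac1h\Big)^{1-\beta/2}.$$
This fraction does not depend on the size of the signal. If the jump part is an inverse Gaussian subordinator, then $\beta=1/2$ and the forward threshold is $L^{7/3}\log L$. If it is normal inverse Gaussian, then $\beta=1$ and the threshold is $L^3\log L$. The exponent tends to infinity as $\beta\to2$.

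\section{Conclusion}
\label{sec:con}

We have shown that the indifference of the optimal drift test to jumps depends on continuous observation. With finitely many readings, jumps that are too small to be recognized act as additional noise. For regularly varying L\'evy tails, adaptive timing does not reduce the leading term of the resulting delay, and access to a recording saves only a logarithmic factor in the number of readings. For general L\'evy measures, only optimality of order $1$ can be guaranteed by a prescribed budget.

Several cases are not covered. For a recorded path we have found the order of the delay under (RV), but not its constant. In the jump test our remainder is $O(1)$, and reducing it to $o(1)$ would require a benchmark that includes the overshoot of the continuous-time SPRT. Equally informative sensors and correlated sensors also call for a different benchmark.

\end{document}
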